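# Sharp Bounds for Semi-Supervised Treatment Effect Estimation When Treatment and Labeling Are Separately Ignorable

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks what can be learned about the average treatment effect (ATE) when treatment is unconfounded and the labeled units are representative, with each condition holding on its own. These are the assumptions of the one-sample scenario of Kato (2025). We show that they do not identify the ATE, and we determine the identified set. It is governed by the labeling probability $\pi$ and involves no sensitivity parameter. For $\pi\le1/2$, unconfoundedness places no restriction on the labeled units. For unbounded outcomes with finite variance, the set is bounded exactly when the unlabeled share is no larger than either labeled arm. If labeling depends only on realized data, identification returns whenever the two potential outcomes have no nonconstant common function. Finally, we show that the endpoints are Lipschitz in a Hellinger-type distance away from $\pi=1/2$, derive their efficiency bounds, and construct estimators that attain them.

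## 1 Introduction

Treatment effects are often estimated from data in which covariates $X$ are recorded for every unit, while the treatment $D$ and the outcome $Y$ are recorded only for labeled units, indicated by $O=1$. Two conditions are natural here. Treatment should be unconfounded, and the labeled units should have the same distribution of potential outcomes as the population:

$$
(Y(1),Y(0))\perp D\mid X,\qquad (Y(1),Y(0))\perp O\mid X. \tag{1}
$$

Kato (2025) builds a one-sample efficiency theory for the ATE on (1), and reserves a stronger missingness condition for the average treatment effect on the treated (ATT). Condition (1) is appealing because it lets labeling depend on treatment.

We ask what (1) identifies. Does a representative sample from a randomized population behave like a randomized sample?

It need not. Independence from $D$ and from $O$ does not imply independence from the pair, and the one-sample consistency theorem of Kato (2025) fails under (1) alone. The conditions still carry information. Any confounding among the labeled units must be offset among the unlabeled units, so the unlabeled share limits how much confounding there can be.

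Our contributions are the following.

- We show that (1) is equivalent to a single inequality on the labeled population, and we derive the sharp ATE interval for arbitrary outcome distributions on $[0,1]$ (Lemma 3.1 and Theorem 3.2).
- We locate two thresholds in the labeling probability. At one the bounds become infinite for unbounded outcomes, and at the other unconfoundedness loses all content (Theorem 3.3).
- For labeling that depends only on $(X,D,Y)$, we give a necessary and sufficient condition for the usual estimand to be correct, a sharp stability bound, and the identified sets for continuous and finite outcomes (Theorems 4.1 and 4.2).
- We estimate the endpoints. With discrete covariates, a nearly parametric rate holds for every outcome distribution when $\pi$ stays away from $1/2$. With general covariates, we obtain the efficiency bound and an efficient estimator (Section 5).

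**Scope of the contribution.** The one-sample estimator of Kato (2025) targets the ATE once (1) is strengthened to $(Y(1),Y(0))\perp(D,O)\mid X$. The ATT assumptions of that paper imply this condition, and its two-sample scenario imposes unconfoundedness directly on the labeled population. Those parts are unaffected. Our subject is the model defined by (1) itself.

**Related work.** That pairwise independence is weaker than joint independence goes back to Bernstein. Efficiency theory with missing treatments or unlabeled covariates is usually developed under conditions that give point identification (Kennedy, 2020; Xu et al., 2025). Manski (1990) bounds the ATE without unconfoundedness. Horowitz and Manski (2000), Molinari (2010), and Gabriel et al. (2023) give bounds under nonignorable missingness. To our knowledge, the identified set under (1) has not been studied.

The closest results come from sensitivity analysis, where a latent propensity score is confined to an interval chosen by the analyst (Tan, 2006; Masten and Poirier, 2018). For a fixed interval, the distribution-function bounds in (4) below, and their simultaneous attainment in both arms, are due to this literature (Dorn and Guo, 2023; Masten et al., 2025). We reuse that argument. Under (1), the width of the interval is identified, its location is unknown, and it may touch zero or one. These features produce the thresholds and the continuity theorem. The model of Rosenbaum (1987) also has an interval of unknown location, on the log-odds scale, and Yadlowsky et al. (2022) bound each arm separately in that model.

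Our score extends the quantile-based scores of Dorn et al. (2025) to an estimated width and an optimized location. The treatment of the outer maximum is close to that of optimal values in Luedtke and van der Laan (2016). We also use maximal leakage (Issa et al., 2020), maximal correlation (Rényi, 1959), and the common part of two random variables (Gács and Körner, 1973). Absence of a common part is the measurable separability of Florens et al. (1990).

## 2 Problem Setting

### 2.1 Potential Outcomes and Observation

Let $U=(Y(1),Y(0))$ and $Y=Y(D)$. Outcomes lie in $\mathcal Y=[0,1]$ unless stated otherwise. The conditional effect is $\tau(X)=\mathbb E[Y(1)-Y(0)\mid X]$, and the ATE is $\tau_0=\mathbb E[\tau(X)]$. We observe $n$ independent copies of $(X,O,OD,OY)$, where $X$ is a Euclidean vector.

### 2.2 Notations and Assumptions

Let $I_d=\mathbf 1[O=1,D=d]$, and define

$$
g_d=\mathbb E[I_d\mid X],\qquad \pi=g_1+g_0,\qquad e=g_1/\pi,\qquad \bar e=P(D=1\mid X).
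$$

Thus $e$ is the propensity score among labeled units. The population propensity score $\bar e\in[g_1,1-g_0]$ is not observed.

Let $F_d$ be the law of $Y$ given $X$ and $I_d=1$, with mean $\mu_d$ and standard deviation $\sigma_d$. Put $\tau_{\rm obs}=\mu_1-\mu_0$. We suppress the argument $x$. In statements made at a fixed $x$, all probabilities are conditional on $X=x$.

**Assumption 2.1 (Separate ignorability).** Condition (1) holds.

**Assumption 2.2 (Common support).** For some $\epsilon>0$, $\min\{g_1,g_0,1-\pi\}\ge\epsilon$ almost surely.

The letter $C$ denotes constants that depend only on $\epsilon$. The identified set of a parameter consists of its values over all laws of $(X,U,D,O)$ that satisfy the assumptions and generate the observed law.

Define $\gamma_d=P(I_d=1\mid U,X)$. At each $x$, we have $\mu_d-\mathbb E[Y(d)]=\operatorname{Cov}(\gamma_d,Y(d))/g_d$. Assumption 2.1 gives $\gamma_1+\gamma_0=\pi$, so

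$$
\tau_{\rm obs}-\tau=\operatorname{Cov}\Big(\gamma_1,\ \frac{Y(1)}{g_1}+\frac{Y(0)}{g_0}\Big). \tag{2}
$$

With the true $g_d$, the one-sample score of Kato (2025) has conditional mean $\tau_{\rm obs}$, whichever regression functions are inserted.

**Example 1.** Let $B$ and $D$ be independent fair coins, and let $Y(1)=Y(0)=B$. Put $c=\min\{\pi,1-\pi\}$. Label a unit with probability $\pi+c$ if $Y=D$ and with probability $\pi-c$ otherwise. Records that agree with a beneficial treatment are therefore completed more often.

Condition (1) holds, and $O$ is also independent of $D$. Yet $\tau_0=0$ and $\tau_{\rm obs}=c/\pi$. This contradicts Theorems 3.4 and 3.5 of Kato (2025) as stated, even with known nuisance functions. With 80% of the units labeled, the spurious effect is $0.25$.

## 3 Identified Set

### 3.1 Content of the Assumptions

The first result allows $K$ treatment values, with $U$ collecting all potential outcomes.

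**Lemma 3.1.** Fix $x$ and $\pi$. Let $Q$ be a law of $(U,D)$, and put $\lambda_d=Q(D=d\mid U)$. Then $Q$ is the law of the labeled units in some population satisfying (1), with labeling probability $\pi$, if and only if

$$
\sum_d\operatorname*{ess\,sup}\lambda_d\le 1/\pi. \tag{3}
$$

The population can have treatment probabilities $(\bar e_d)$ if and only if $\pi\lambda_d\le\bar e_d$ almost surely for every $d$.

The proof is in Appendix A. The logarithm of the left side of (3) is the maximal leakage from $U$ to $D$. A representative sample can thus leak at most $\log(1/\pi)$ nats about potential outcomes into treatment. The restriction is vacuous when $\pi\le1/K$. For binary treatment, it says that $\lambda_1$ stays in some interval of length $(1-\pi)/\pi$.

### 3.2 Sharp Bounds

Put $W(1)=1-Y(1)$, $W(0)=Y(0)$, and $W=W(D)$, so that $\tau=1-\mathbb E[W(1)+W(0)\mid X]$. Define the observable functions

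$$
G_d(t)=P(I_d=1,\ W\le t\mid X),\qquad z=(2\pi-1)_+ .
$$

For $\ell_1,\ell_0\ge0$, which serve as lower limits for $\gamma_1,\gamma_0$, let $h_d=\pi-\ell_{1-d}$ and

$$
\Psi(\ell_1,\ell_0)=\sum_{d}\int_0^1\min\Big\{\frac{G_d(t)}{\ell_d},\ 1-\frac{g_d-G_d(t)}{h_d}\Big\}\,dt-1. \tag{4}
$$

The first entry of the minimum is $+\infty$ when $\ell_d=0$. Define

$$
\theta^+(x)=\max_{r\in[0,1]}\Psi\big(rz,(1-r)z\big). \tag{5}
$$

Let $\theta^-(x)$ be the negative of (5) computed for the outcome $1-Y$, and put $\theta_0^\pm=\mathbb E[\theta^\pm(X)]$.

**Theorem 3.2 (Sharp bounds).** Under Assumptions 2.1 and 2.2, the identified set of $\tau(x)$ is $[\theta^-(x),\theta^+(x)]$, and that of the ATE is $[\theta_0^-,\theta_0^+]$. If $\bar e$ is known, the same holds with (5) replaced by

$$
\Psi_{\bar e}=\Psi\big((\bar e+\pi-1)_+,\ (\pi-\bar e)_+\big).
$$

The proof is in Appendix B.

**Example 2.** Let $g_1=g_0=\pi/2$. If both $F_d$ are uniform, the endpoints are $\pm\frac12\min\{1,(1-\pi)/\pi\}$.

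If instead $W\equiv1$ on labeled units, then $\theta^+=0$ for $\pi\le1/2$, and $\theta^+=-\pi/(2-2\pi)$ for $1/2<\pi<2/3$. In the latter range, the two integrals in (4) are maximized at opposite ends of $[0,1]$. Bounding each arm separately would therefore not be sharp.

**Remark (ATT).** The ATT equals $\mathbb E[\bar e\,\tau(X)]/\mathbb E[\bar e]$, so it is at least $\theta$ exactly when $\mathbb E[\bar e(\tau(X)-\theta)]\ge0$. Maximizing at each $x$ shows that its sharp upper bound is the unique root of the continuous, strictly decreasing function

$$
\theta\mapsto\mathbb E\Big[\max_{\bar e\in[g_1,1-g_0]}\bar e\,(\Psi_{\bar e}-\theta)\Big].
$$

### 3.3 Two Thresholds

**Theorem 3.3.** Fix $x$, and let Assumptions 2.1 and 2.2 hold.

(a) If $\pi\le1/2$, the identified set is Manski's interval for the labeled population,
$$
e\mu_1-(1-e)\mu_0+[-e,\ 1-e],
$$
which has length one and contains zero. If $\pi>1/2$ and $\mu_1,\mu_0\in(0,1)$, both endpoints lie strictly inside this interval.

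(b) We have $|\tau-\tau_{\rm obs}|\le\pi\min\{\pi,1-\pi\}/(4g_1g_0)$. Example 1 attains equality for every $\pi$.

(c) Let $\mathcal Y=\mathbb R$, with integrable potential outcomes and finite $\sigma_d$. If $1-\pi\le\min\{g_1,g_0\}$, then
$$
|\tau-\tau_{\rm obs}|\le\sum_d\frac{(1-\pi)\,\sigma_d}{g_d+\sqrt{g_d^2-(1-\pi)^2}}\le\sigma_1+\sigma_0 .
$$
If $1-\pi>\min\{g_1,g_0\}$, the identified set is $\mathbb R$.

(d) Let $F_1,F_0$ be normal with a common positive variance, and assume also that $Y(1)-Y(0)$ is constant given $X$. The identified set is $\{\tau_{\rm obs}\}$ if $\pi>1/2$ and $\mathbb R$ if $\pi\le1/2$.

The proof is in Appendix C. The transition in (c) is abrupt. With equal labeled arms, the bias is at most $\sigma_1+\sigma_0$ down to $\pi=2/3$ and is unrestricted below that value. Part (a) covers the usual semi-supervised regime, in which most units are unlabeled.

## 4 Labeling Driven by Realized Data

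Whoever selects the records cannot normally see a counterfactual outcome. This suggests the following restriction, which Example 1 satisfies.

**Assumption 4.1 (Realized-data labeling).** $O\perp U\mid(X,D,Y)$.

Fix $x$. Let $\mathcal C$ be the intersection of the completed $\sigma$-fields of $Y(1)$ and $Y(0)$. It contains the events that can be read from either potential outcome. Let $\rho$ be the maximal correlation, that is, the supremum of the correlation between a function of $Y(1)$ and a function of $Y(0)$.

**Theorem 4.1 (Recovery of the usual estimand).** Fix $x$, the law of $U$, and $(g_1,g_0)$ satisfying Assumption 2.2.

(a) The equality $\tau_{\rm obs}=\tau$ holds for every mechanism satisfying Assumptions 2.1 and 4.1 if and only if $\mathbb E[Y(1)/g_1+Y(0)/g_0\mid\mathcal C]$ is constant. If $\mathcal C$ is trivial, these assumptions imply $U\perp(D,O)$.

(b) Assume only $U\perp D$, Assumption 4.1, and $\rho<1$. Put $\eta=\operatorname{sd}(P(O=1\mid U))$ and $a_d=\operatorname{sd}(Y(d))/g_d$. Then
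$$
|\tau_{\rm obs}-\tau|\le\eta\,\sqrt{\frac{a_1^2+a_0^2+2\rho a_1a_0}{1-\rho^2}} .
$$
For every $\rho\in[0,1)$, there are laws with $\eta>0$ that attain equality.

For example, $\mathcal C$ is trivial when $U$ has a positive density on a rectangle. In that case (1) does justify the estimator of Kato (2025) under realized-data labeling. Under a constant effect, including no effect, $\mathcal C$ is generated by all of $U$, and Assumption 4.1 gives no protection.

The dependence between $Y(1)$ and $Y(0)$ is unobserved. The next theorem leaves it unrestricted.

**Theorem 4.2 (Identified set under realized-data labeling).** Let Assumptions 2.1, 2.2, and 4.1 hold.

(a) If $F_1$ and $F_0$ have no atoms, the identified sets of Theorem 3.2 are unchanged.

(b) Let $\mathcal Y$ be finite, and let both $F_d$ have full support. For partitions $(A_j)$ and $(B_j)$ of $\mathcal Y$ into equally many nonempty blocks, put $w_j=eF_1(A_j)+(1-e)F_0(B_j)$. The identified set of $\tau(x)$ consists of the finitely many values
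$$
\sum_jw_j\big(\mathbb E_{F_1}[Y\mid A_j]-\mathbb E_{F_0}[Y\mid B_j]\big)
$$
for which the ratios $eF_1(A_j)/w_j$ lie in an interval of length $(1-\pi)/\pi$.

Both theorems are proved in Appendix D. For a binary outcome, (b) leaves at most three values:

- $\tau_{\rm obs}$;
- zero, with no unit affected by treatment;
- $2\{e\mu_1+(1-e)(1-\mu_0)\}-1$, with every unit affected.

The second explanation is excluded exactly when the labeled treatment rates at $Y=1$ and $Y=0$ differ by more than $(1-\pi)/\pi$.

## 5 Estimation of the Bounds

We treat $\theta_0^+$. Replacing $Y$ by $1-Y$ gives the results for $\theta_0^-$.

### 5.1 Consistency for Arbitrary Outcome Distributions

Formula (4) divides by $\ell_d$, which can be arbitrarily small. For a known $\bar e$, this makes the endpoint discontinuous. If $W\equiv1$ and $g_1<\bar e<1/2$, the integral for $d=1$ falls from $1-g_1/\bar e$ to zero as $\pi$ passes $1-\bar e$. Maximizing over the unknown propensity score removes these jumps, except at $\pi=1/2$.

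For two observed laws $P,P'$ at a fixed $x$, define

$$
\delta(P,P')=\max_d\sup_{t\in[0,1]}\Big|\sqrt{G_d(t)}-\sqrt{G'_d(t)}\Big|.
$$

Set $\theta^+(P')=0$ if one of $g_1',g_0',1-\pi'$ vanishes.

**Theorem 5.1 (Uniform consistency).** Let $P$ satisfy Assumption 2.2 and $|\pi-1/2|\ge\epsilon$.

(a) For every $P'$, $|\theta^+(P)-\theta^+(P')|\le C\,\delta(P,P')$.

(b) Suppose that $X$ takes $M$ values. Let $\widetilde\theta^+$ be $\theta_0^+$ evaluated at the empirical law. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$
|\widetilde\theta^+-\theta_0^+|\le C\sqrt{M\log(8nM/\alpha)/n}.
$$

The proof is in Appendix E. It needs neither an outcome density nor a unique maximizer in (5). The point $\pi=1/2$ must be excluded. In Example 2 the endpoint jumps by $1/2$ there, while the observed law varies continuously in total variation, so no estimator is uniformly consistent near it.

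### 5.2 Efficiency Bound

**Assumption 5.1.** Almost surely, each $G_d$ has a density on $[0,1]$ that lies in $[\epsilon,1/\epsilon]$ and is $(1/\epsilon)$-Lipschitz. Moreover, $\pi\ne1/2$, and the maximizer in (5) is unique when $\pi>1/2$.

Let $(p,r,u)$ range over $\mathcal N=[\epsilon/2,1-\epsilon/2]\times[0,1]\times[0,2/\epsilon]^2$. Put $r_1=r$, $r_0=1-r$, and

$$
\ell_d=r_d(2p-1)_+,\qquad h_d=p-\ell_{1-d},\qquad t_d=\ell_du_d .
$$

Define

$$
\varphi(p,r,u)=1+\sum_d\Big\{-t_d+\frac{I_d(t_d-W)_+}{\ell_d}-\frac{I_d(W-t_d)_+}{h_d}\Big\}.
$$

Here and in (6), terms with denominator $\ell_d=0$ are zero.

The true nuisance values are $p=\pi(X)$, the maximizer $r(X)$ in (5), and the $u_d(X)$ that solve $G_d(t_d)=\ell_d(h_d-g_d)/(h_d-\ell_d)$. The value of $r$ is irrelevant where $\pi<1/2$, and that of $u_d$ is irrelevant where $\ell_d=0$. At the true values, with $J=\mathbf 1[\pi>1/2]$, let

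$$
k=\sum_d\Big\{(1-2Jr_{1-d})\frac{\mathbb E[I_d(W-t_d)_+\mid X]}{h_d^2}-2Jr_d\frac{\mathbb E[I_d(t_d-W)_+\mid X]}{\ell_d^2}\Big\}, \tag{6}
$$

$$
S=\varphi(\pi,r,u)+k\,(O-\pi).
$$

**Lemma 5.2 (Efficient influence function).** Under Assumptions 2.2 and 5.1, $\theta_0^+$ is pathwise differentiable in the nonparametric model for the observed data. Its efficient influence function is $S-\theta_0^+$.

The proof is in Appendix F. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), no regular estimator has asymptotic variance below

$$
V^+=\operatorname{Var}(S)=\mathbb E\big[\pi\operatorname{Var}(S\mid X,O=1)\big]+\operatorname{Var}\big(\theta^+(X)\big)+\mathbb E\big[\pi(1-\pi)b^2\big],
$$

where $b=\mathbb E[S\mid X,O=1]-\mathbb E[S\mid X,O=0]$.

The first two terms correspond to the outcome-noise and covariate-averaging components in Kato (2025). The third has no counterpart there. It is the cost of learning how much confounding the unlabeled units can offset. Its integrand vanishes where $\pi<1/2$.

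### 5.3 Estimator and Asymptotic Normality

Split the sample into a fixed number of folds of comparable size, as in Chernozhukov et al. (2018). For each unit, estimate $(\pi,r,u,k)$ from the other folds, and let $\widehat S_i$ be the resulting score. Define $\widehat\theta^+=n^{-1}\sum_i\widehat S_i$.

**Assumption 5.2.** In each fold, $(\widehat\pi,\widehat r,\widehat u)$ takes values in $\mathcal N$ and $\widehat k$ is uniformly bounded. With errors in irrelevant coordinates counted as zero:

(i) $\|\widehat\pi-\pi\|_2+\|\widehat r-r\|_2+\|\widehat u-u\|_2=o_p(n^{-1/4})$;

(ii) $\|\widehat k-k\|_2=o_p(1)$ and $\|(\widehat k-k)(\widehat\pi-\pi)\|_1=o_p(n^{-1/2})$;

(iii) $\big\|(\widehat\pi-\pi)\mathbf 1[(\widehat\pi-\tfrac12)(\pi-\tfrac12)<0]\big\|_1+\big\|(\widehat r-r)\mathbf 1[r\in\{0,1\}]\big\|_1=o_p(n^{-1/2})$.

Condition (iii) controls mistakes about which regime applies. It follows from (i) when $1-\pi<\min\{g_1,g_0\}$ almost surely, because then $\pi>2/3$ and $0<r<1$.

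**Theorem 5.3 (Asymptotic normality).** Under Assumptions 2.2, 5.1, and 5.2,

$$
\sqrt n\,(\widehat\theta^+-\theta_0^+)=\frac1{\sqrt n}\sum_{i=1}^n(S_i-\theta_0^+)+o_p(1)\xrightarrow{\rm d}N(0,V^+).
$$

The sample variance of the $\widehat S_i$ is consistent for $V^+$.

The proof is in Appendix G. The estimator is therefore efficient. If the assumptions hold for both endpoints, two one-sided Wald limits of level $1-\alpha/2$ cover the identified set with asymptotic probability at least $1-\alpha$.

## 6 Discussion and Limitations

The bounds matter when labeling takes place after treatment and outside the analyst's control. If the analyst draws the labeled units at random given $X$, joint ignorability follows from unconfoundedness and the ATE is identified.

Three restrictions remain. First, Lemma 3.1 covers any finite number of treatments, but the explicit bounds are for two. Second, Theorem 5.3 assumes nuisance rates, and its efficiency theory requires continuous outcomes and a unique maximizer. Theorem 5.1 avoids these conditions only for discrete covariates and loses a logarithmic factor. Third, the data cannot confirm that $\mathcal C$ is trivial, so Theorem 4.1 rests on a substantive assumption about effect heterogeneity.

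## 7 Conclusion

Unconfounded treatment and representative labeling together bound the leakage from potential outcomes to treatment among labeled units by $\log(1/\pi)$. This constraint yields sharp ATE bounds that can be estimated efficiently. Unconfoundedness narrows them only at covariate values where most units are labeled. When labeling depends on realized data and the potential outcomes have no common part, the two separate assumptions imply joint ignorability.

## A Proof of Lemma 3.1: Content of the Assumptions

Under $U\perp O$, the variable $U$ has the same law in the population as under $Q$, and $\gamma_d=\pi\lambda_d$. Under $U\perp D$, we have $\gamma_d\le P(D=d\mid U)=\bar e_d$.

Conversely, suppose that $\pi\lambda_d\le\bar e_d$ for all $d$. Draw $U$ from its $Q$-marginal and set

$$
P(O=1,D=d\mid U)=\pi\lambda_d,\qquad P(O=0,D=d\mid U)=\bar e_d-\pi\lambda_d. \tag{7}
$$

Then $P(D=d\mid U)=\bar e_d$, $P(O=1\mid U)=\pi$, and the labeled law is $Q$. A probability vector $(\bar e_d)$ with the required property exists exactly when (3) holds. ∎

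## B Proof of Theorem 3.2: Sharp Bounds

Fix $x$. For a pair with $\ell_1+\ell_0<\pi$, put

$$
\kappa=\pi-\ell_1-\ell_0=h_d-\ell_d,\qquad v_d=(h_d-g_d)/\kappa .
$$

Then $v_1+v_0=1$ and $v_d\ell_d+v_{1-d}h_d=g_d$. Call the pair *feasible* if also $0\le\ell_d\le g_d$ and $\ell_1+\ell_0\ge z$. In that case $v_d\in[0,1]$. The pair that defines $\Psi_{\bar e}$ is feasible, and so is $(ez,(1-e)z)$.

**Validity.** Suppose that $\gamma_d\ge\ell_d$ for both $d$. Then $\gamma_d=\pi-\gamma_{1-d}\le h_d$. Since $G_d(t)=\mathbb E[\gamma_d\mathbf 1\{W(d)\le t\}]$,

$$
G_d(t)\ge\ell_dP(W(d)\le t),\qquad g_d-G_d(t)\le h_dP(W(d)>t).
$$

Hence $P(W(d)\le t)$ is at most the minimum in (4). Because $\tau=\sum_d\int_0^1P(W(d)\le t)\,dt-1$, we obtain $\tau\le\Psi(\ell_1,\ell_0)$.

By Lemma 3.1, the essential infima of $\gamma_1$ and $\gamma_0$ sum to at least $z$. The hypothesis therefore holds for some pair $(rz,(1-r)z)$. If $\bar e$ is known, the same lemma shows that it holds for the pair defining $\Psi_{\bar e}$.

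**Reduction to feasible pairs.** For a feasible pair, the mechanism $\gamma_d\equiv g_d$ satisfies the hypothesis above, so $\Psi\ge\tau_{\rm obs}$.

If $\ell_d\ge g_d$ for some $d$, then $h_{1-d}\le g_{1-d}$. Use the first entry of the minimum in arm $d$ and the second entry in the other arm. The integrands are then at most $G_d/g_d$ and $G_{1-d}/g_{1-d}$, so $\Psi\le\tau_{\rm obs}$.

The objective in (5) is upper semicontinuous in $r$, and the feasible $r$ form a nonempty compact interval. The maximum is thus attained at a feasible pair.

**Attainment.** Fix a feasible pair and $\omega\in[0,1]$. Introduce a latent type $T\in\{1,0\}$ with $P(T=d)=v_d$. Give type $d$ the probabilities $P(I_d=1\mid T=d,U)=\ell_d$ and $P(I_{1-d}=1\mid T=d,U)=h_{1-d}$, which sum to $\pi$.

Represent the measure $dG_d$ as the image of Lebesgue measure on $[0,g_d]$ under its quantile function. Assign to type $d$ the segment of length $v_d\ell_d$ that starts at $\omega(g_d-v_d\ell_d)$. Assign the remainder, of length $v_{1-d}h_d$, to the other type. Given $T$, draw $W(1)$ and $W(0)$ independently from the normalized images of the assigned pieces. If a piece has length zero, set the corresponding variable to $\omega$.

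This law reproduces $G_1$ and $G_0$. Since $h_1+h_0\le1$, we can choose $\bar e\in[h_1,1-h_0]$. When $\bar e$ is known, it lies in this interval for its own pair. Apply (7) with $(T,U)$ in place of $U$ to obtain a population satisfying (1).

Take $\omega=0$. If $G_d(t)<v_d\ell_d$, then $P(W(d)\le t)=G_d(t)/\ell_d$. Otherwise,

$$
P(W(d)\le t)=v_d+\frac{G_d(t)-v_d\ell_d}{h_d}=1-\frac{g_d-G_d(t)}{h_d}.
$$

In both cases this is the minimum in (4), so $\tau=\Psi$.

At $\omega=1$, the construction is the extremal one for $1-Y$, so $\tau\le\tau_{\rm obs}$. The effect is continuous in $\omega$. Every value in $[\tau_{\rm obs},\Psi]$ is therefore attained.

**Averaging over covariates.** A jointly Borel function that is upper semicontinuous on the nonempty compact sections of a Borel set has a Borel maximizer (Brown and Purves, 1973). Choose a feasible maximizer $r(x)$ in this way, and use the same $\omega$ for all $x$. By dominated convergence, the ATE is continuous in $\omega$, so it covers $[\mathbb E\tau_{\rm obs},\theta_0^+]$. Replacing $Y$ by $1-Y$ gives the lower bound and covers $[\theta_0^-,\mathbb E\tau_{\rm obs}]$. ∎

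## C Proof of Theorem 3.3: Thresholds

**(a)** If $\pi\le1/2$, then $\ell_d=0$ and $h_d=\pi$. Hence $\theta^+=1-\sum_d\mathbb E[I_dW]/\pi$, which is the stated upper endpoint.

In general, $\Psi\le1-\sum_d\mathbb E[I_dW]/h_d$. If $\pi>1/2$, at least one $h_d$ is smaller than $\pi$ at the maximizer. Both $\mathbb E[I_dW]$ are positive, so the endpoint is strictly smaller. The lower endpoint is symmetric.

**(b)** The variable $\gamma_1$ lies in an interval of length $\min\{\pi,1-\pi\}$. The second variable in (2) lies in an interval of length $\pi/(g_1g_0)$. A standard deviation is at most half the length of the range, so the Cauchy–Schwarz inequality gives the bound. Example 1 has $g_1=g_0=\pi/2$ and attains it.

**(c)** Let $\kappa=1-\pi\le\min\{g_1,g_0\}$. Consider arm 1 and drop its subscript. Lemma 3.1 gives $\gamma\in[\ell,h]$ with $h=\bar e$ and $\ell=\bar e-\kappa\ge0$. If $\ell=0$, then $h=g$, so $\gamma\equiv g$ and this arm has no bias. Otherwise, the Cauchy–Schwarz inequality gives

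$$
|\mathbb E[Y(1)]-\mu|=\big|\mathbb E[(1-\gamma/g)(Y(1)-\mu)]\big|\le\sigma\sqrt{g\,\mathbb E[1/\gamma]-1}.
$$

By convexity, $1/\gamma\le(\ell+h-\gamma)/(\ell h)$. With $v=(h-g)/\kappa$, it follows that

$$
g\,\mathbb E[1/\gamma]-1\le\frac{(g-\ell)(h-g)}{\ell h}=\frac{\kappa^2v(1-v)}{\ell h}.
$$

Now $\ell=vg+(1-v)(g-\kappa)$ and $h=(1-v)g+v(g+\kappa)$. Another application of Cauchy–Schwarz yields

$$
\ell h\ge v(1-v)\big(g+\sqrt{g^2-\kappa^2}\big)^2.
$$

Adding the same bound for arm 0 proves the inequality.

Suppose instead that $1-\pi>g_1$; the other case is symmetric. Choose $\bar e\in(g_1,1-\pi]$. Its pair has $\ell_1=0$ and $v_1>0$. In the construction of Appendix B, type 1 has positive probability and is never both labeled and treated. Its $Y(1)$ can be set to any real number, so every effect is attained.

**(d)** If the effect is the constant $\theta$, then $U$ is a one-to-one function of $Y-\theta D$. The labeled log-odds of treatment given this variable are affine, with slope $(\tau_{\rm obs}-\theta)/\sigma_1^2$. Thus the range of $\lambda_1$ has length zero if $\theta=\tau_{\rm obs}$ and length one otherwise. Lemma 3.1 allows length one exactly when $\pi\le1/2$. ∎

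## D Proofs of Theorems 4.1 and 4.2: Realized-Data Labeling

Under $U\perp D$, we have $P(O=1\mid U,D=d)=\gamma_d/P(D=d)$. Assumption 4.1 therefore holds exactly when each $\gamma_d$ is a function of $Y(d)$.

**Theorem 4.1(a).** Since $\gamma_1=\pi-\gamma_0$, the variable $\gamma_1$ is $\mathcal C$-measurable. Let $\xi$ be the centered version of $\mathbb E[Y(1)/g_1+Y(0)/g_0\mid\mathcal C]$. By (2), the bias is $\mathbb E[\gamma_1\xi]$, which vanishes if $\xi=0$.

If $\xi\ne0$, take $\gamma_1=g_1+a\xi$ and $\gamma_0=g_0-a\xi$. For small $a>0$, these are nonnegative and satisfy (3) after division by $\pi$. The population (7) then satisfies both assumptions and has bias $a\,\mathbb E[\xi^2]>0$.

If $\mathcal C$ is trivial, both $\gamma_d$ are constant. So are all four probabilities in (7), which gives joint independence.

**Theorem 4.1(b).** Put $s_d=\operatorname{sd}(\gamma_d)$. Then

$$
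|\tau_{\rm obs}-\tau|\le a_1s_1+a_0s_0,\qquad \eta^2=\operatorname{Var}(\gamma_1+\gamma_0)\ge s_1^2+s_0^2-2\rho s_1s_0 .
$$

Maximizing the linear form over this ellipse gives the bound.

For equality, let $\xi_1,\xi_0$ be symmetric signs with correlation $\rho$, and let $Y(d)$ be an increasing affine function of $\xi_d$. Take $\gamma_1=g_1+s_1\xi_1$ and $\gamma_0=g_0-s_0\xi_0$, where $(s_1,s_0)$ is a small positive multiple of $(a_1+\rho a_0,\ a_0+\rho a_1)$. With $\bar e=g_1+(1-\pi)/2$, this defines a valid mechanism, and every inequality above is an equality. ∎

**Theorem 4.2(a).** Without atoms, the quantile functions in Appendix B are injective. The two types then have mutually singular laws of $W(d)$ in each arm. This remains true when one law is the point mass at $\omega$. Hence $T$ is almost surely a function of $Y(1)$ and also of $Y(0)$. Every population constructed there satisfies Assumption 4.1.

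**Theorem 4.2(b).** Let $c_j$ be the distinct values of $\gamma_1$. Put $A_j=\{y:\gamma_1(y)=c_j\}$ and $B_j=\{y:\gamma_0(y)=\pi-c_j\}$. By full support, these are partitions of $\mathcal Y$, and $0<c_j<\pi$.

The events $\{Y(1)\in A_j\}$ and $\{Y(0)\in B_j\}$ agree almost surely. If $w$ is their probability, then $g_1F_1(A_j)=c_jw$ and $g_0F_0(B_j)=(\pi-c_j)w$. Therefore $w=w_j$ and $c_j/\pi=eF_1(A_j)/w_j$.

Both $\gamma_d$ are constant on this event, so the potential outcomes have conditional laws $F_1(\cdot\mid A_j)$ and $F_0(\cdot\mid B_j)$ there. This gives the formula for $\tau$, and Lemma 3.1 gives the restriction on the ratios.

Conversely, take partitions that satisfy the restriction. Draw $j$ with probability $w_j$, draw the potential outcomes from these conditional laws, and set $\lambda_1=eF_1(A_j)/w_j$. Then (7) reproduces the observed law and satisfies all the assumptions. ∎

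## E Proof of Theorem 5.1: Uniform Consistency

Define $H(G,\ell,v)=\int_0^1(v-G(t)/\ell)_+\,dt$ for $\ell>0$, and $H(G,0,v)=0$.

**Lemma E.1.** Let $v\in[0,1]$, $H(G',\ell,v)\le L\ell$, and $\sup_t|\sqrt{G}-\sqrt{G'}|\le\delta$. There is $\widetilde\ell\in[0,\ell]$ such that

$$
\ell-\widetilde\ell\le4\delta,\qquad H(G,\widetilde\ell,v)\le H(G',\ell,v)+(2+3L)\delta .
$$

*Proof.* The case $\ell=0$ is trivial. For $\ell>0$, the map $y\mapsto(v-y^2/\ell)_+$ is $2\sqrt{v/\ell}$-Lipschitz. Hence

$$
(v-G/\ell)_+\le(v-G'/\ell)_++2\delta\sqrt{v/\ell}. \tag{8}
$$

If $v\le\ell$, take $\widetilde\ell=\ell$.

Otherwise, define $\sqrt{\widetilde\ell}=(\sqrt\ell-2\delta/\sqrt v)_+$. Then $\ell-\widetilde\ell\le4\delta\sqrt{\ell/v}\le4\delta$, and we are done if $\widetilde\ell=0$. Suppose that $\widetilde\ell>0$. At points where $G'(t)\ge v\ell/4$,

$$
\sqrt{G(t)}\ge\sqrt{G'(t)}\Big(1-\frac{2\delta}{\sqrt{v\ell}}\Big)=\sqrt{G'(t)\,\widetilde\ell/\ell},
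$$

so the integrand does not increase.

At the remaining points, the original integrand exceeds $3v/4$. These points thus have measure at most $4L\ell/(3v)$. By (8) and $\widetilde\ell\le\ell$, their total contribution to the increase is at most $(8/3)L\delta\sqrt{\ell/v}\le3L\delta$. ∎

**Part (a).** Write $\delta=\delta(P,P')$. Then $\sup_t|G_d-G_d'|\le2\delta$ and $|\pi-\pi'|\le4\delta$. Since $|\theta^+|\le1$, we may assume $\delta\le\epsilon/16$. Both laws then satisfy the hypotheses with $\epsilon/2$ and lie on the same side of $1/2$. Below $1/2$, the formula in Appendix C(a) is Lipschitz in $(G_1,G_0)$.

Above $1/2$, by symmetry it suffices to show $\theta^+(P)\ge\theta^+(P')-C\delta$. Here $\kappa=1-\pi$ and $h_d\ge\kappa\ge\epsilon/2$. The second entry of the minimum in (4) exceeds the first by $(\kappa/h_d)(v_d-G_d/\ell_d)$. Hence

$$
\Psi=\Lambda-\frac{\kappa}{h_1}H(G_1,\ell_1,v_1), \tag{9}
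$$

where $\Lambda$ is (4) with the second entry used throughout arm 1. On the set $\ell_0\ge\epsilon/4$, the quantities $\Lambda$, $\kappa/h_1$, and $v_1$ are bounded and $C$-Lipschitz in $(\ell_1,\ell_0,G_1,G_0)$, with the supremum norm on $G_d$.

Let $(\ell_1',\ell_0')$ be a feasible maximizer for $P'$. Exchanging the arms if necessary, assume $\ell_1'\le z'/2$. Its value is at least that of $(0,z')$. By (9), this comparison gives

$$
H(G_1',\ell_1',v_1')\le C\ell_1'.
$$

Apply Lemma E.1 to obtain $\widetilde\ell$, and use the pair $(\widetilde\ell,z-\widetilde\ell)$ for $P$. This pair is within $C\delta$ of $(\ell_1',\ell_0')$, and $z-\widetilde\ell\ge z/2-4\delta\ge\epsilon/4$. It need not be feasible, because (5) ranges over all $r\in[0,1]$. Since $H$ is bounded and $1$-Lipschitz in $v$, equation (9) shows that its value is at least $\theta^+(P')-C\delta$.

**Part (b).** Let $\Gamma$ be the empirical distribution function of $N$ uniform variables. If $\sqrt{\Gamma(s)}>\sqrt s+a$ for some $s$, then $\Gamma((\sqrt{i/N}-a)^2)\ge i/N$ for some $i\le N$ with $\sqrt{i/N}>a$. The Bernoulli divergence satisfies $\mathrm{KL}(p\|q)\ge(\sqrt p-\sqrt q)^2$. Chernoff's bound thus gives probability at most $\exp(-Na^2)$ for each $i$. The lower deviation is treated in the same way, so

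$$
P\Big(\sup_s|\sqrt{\Gamma(s)}-\sqrt s|>a\Big)\le2N\exp(-Na^2).
$$

By the quantile transform, this applies to each $G_d$, conditionally on the stratum sizes $n_x$.

Put $L=\log(8nM/\alpha)$. With probability at least $1-\alpha/2$, every nonempty stratum has $\delta\le\sqrt{L/n_x}$. By (a), the weighted error of the conditional endpoints is then at most

$$
C\sum_x\frac{n_x}{n}\sqrt{L/n_x}\le C\sqrt{ML/n}.
$$

Hoeffding's inequality bounds $|n^{-1}\sum_i\theta^+(X_i)-\theta_0^+|$ by $\sqrt{2\log(4/\alpha)/n}$ with probability at least $1-\alpha/2$. Adding the two bounds completes the proof. ∎

## F Proof of Lemma 5.2: Efficient Influence Function

Fix $x$, and let $\Phi(p,r,u)=\mathbb E[\varphi(p,r,u)\mid X=x]$.

**Smoothness.** On $\mathcal N$, we have $h_d\ge\epsilon/2$ and $(t_d-W)_+/\ell_d=(u_d-W/\ell_d)_+\le2/\epsilon$. Hence $\varphi$ is bounded. Let $f$ be the density of $G_d$, and put $a(\ell,u)=\mathbb E[I_d(u-W/\ell)_+\mid x]$. Then

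$$
\partial_ua=G_d(\ell u),\qquad \partial_\ell a=\int_0^{\min\{u,1/\ell\}}y\,f(\ell y)\,dy .
$$

Both derivatives are $C$-Lipschitz up to $\ell=0$. The other terms of $\Phi$ have Lipschitz gradients because $f$ is bounded.

Treat $z=(2p-1)_+$ as a separate argument, ranging over $[0,p-\epsilon/2]$. Then $\Phi$ has a bounded, $C$-Lipschitz gradient in $(p,z,r,u)$.

The function $(u-W/\ell)_+$ is bounded and monotone in each parameter, and its mean $a$ is Lipschitz. It follows that

$$
\mathbb E\big[(\varphi(\nu)-\varphi(\nu'))^2\mid x\big]\le C|\nu-\nu'|,\qquad \nu,\nu'\in\mathcal N. \tag{10}
$$

**Max–min representation.** Let $p=\pi$. For $t_d\in[0,1]$, $\Phi$ is (4) with the first entry used on $[0,t_d)$ and the second on $[t_d,1]$. For $\ell_d>0$, its derivative in $t_d\ge0$ is

$$
\kappa\,\{G_d(t_d)-v_d\ell_d\}/(\ell_dh_d).
$$

For feasible $r$, the minimum is therefore attained at $G_d(t_d)=v_d\ell_d$, where $u_d\le1/\epsilon$, and it equals $\Psi$. If $\ell_d>g_d$, the choice $t_d=1$, $t_{1-d}=0$ gives a value at most $\tau_{\rm obs}$. Thus

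$$
\theta^+(x)=\max_{r\in[0,1]}\ \min_{u\in[0,2/\epsilon]^2}\Phi(\pi,r,u). \tag{11}
$$

The same argument proves (11) for any law whose densities are at least $\epsilon/2$ and whose $\pi$ is at most $1-\epsilon/2$.

At $r=e$, we have $\ell_d<g_d<h_d$. Both entries in (4) then exceed $G_d/g_d$ on $(0,1)$, so $\theta^+>\tau_{\rm obs}$. By Appendix B, the maximizer has $\ell_d<g_d$ for both $d$. Each relevant $u_d$ is consequently a unique interior minimizer.

At the true values, we obtain

$$
\partial_u\Phi=0,\qquad \partial_r\Phi=0\ \text{ unless }\pi>1/2\text{ and }r\in\{0,1\}. \tag{12}
$$

The second statement uses Danskin's (1967) theorem. The minimum of a continuously differentiable function over a compact set is differentiable in a parameter wherever the minimizer is unique, and its derivative is the partial derivative at that minimizer.

Since $d\ell_d/dp=2Jr_d$ and $dh_d/dp=1-2Jr_{1-d}$, the total derivative $\partial_p\Phi+2J\partial_z\Phi$ at the true values equals $k$ in (6). In particular, $k$ is bounded.

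**Pathwise derivative.** Let $dP_\zeta=(1+\zeta s)\,dP$, where $s$ is bounded with mean zero. Put $s_c=s-\mathbb E[s\mid X]$. Given $x$, the likelihood ratio is $1+\zeta s_c+O(\zeta^2)$. By smoothness, (10), and $\pi\ne1/2$, the objective in (11) under $P_\zeta$ is

$$
\Phi(\pi,r,u)+\zeta N(r,u)+o(\zeta),\qquad N(r,u)=\mathbb E\Big[s_c\Big\{\varphi(\pi,r,u)+O\,\frac{d\Phi}{dp}(\pi,r,u)\Big\}\,\Big|\,x\Big].
$$

The expansion is uniform in $(r,u)$, and $N$ is continuous. If $\pi<1/2$, nothing depends on $(r,u)$, and the derivative of $\theta^+(x)$ is $N$.

Let $\pi>1/2$, and let $r^*$ be the true maximizer. Let $u_\zeta$ minimize the perturbed objective at $r^*$. Let $r_\zeta$ be a perturbed maximizer, and let $u'_\zeta$ minimize the unperturbed objective at $r_\zeta$. Then

$$
\zeta N(r^*,u_\zeta)+o(\zeta)\le\theta_\zeta^+(x)-\theta^+(x)\le\zeta N(r_\zeta,u'_\zeta)+o(\zeta).
$$

By compactness and uniqueness, $r_\zeta\to r^*$, and all limit points of $u_\zeta$ and $u'_\zeta$ minimize $\Phi(\pi,r^*,\cdot)$. These minimizers differ only in irrelevant coordinates, on which $N(r^*,\cdot)$ does not depend. In both cases, therefore, the derivative of $\theta^+_\zeta(x)$ is $\mathbb E[s_cS\mid x]$.

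The objective changes by at most a constant times $|\zeta|$, uniformly in $(x,r,u)$, so dominated convergence applies. Using $\mathbb E[S\mid X]=\theta^+(X)$, we find

$$
\frac{d}{d\zeta}\theta_0^+(P_\zeta)\Big|_{\zeta=0}=\mathbb E[s_cS]+\mathbb E\big[\mathbb E[s\mid X]\,\theta^+(X)\big]=\mathbb E[s(S-\theta_0^+)].
$$

Bounded mean-zero scores are dense in $L_2^0(P)$. Hence $S-\theta_0^+$ is the efficient influence function. ∎

## G Proof of Theorem 5.3: Asymptotic Normality

Fix a fold and condition on its training data. Write $\nu=(\pi,r,u)$. Set the irrelevant coordinates of $\nu$ equal to their estimates, which changes neither $S$ nor (12). Then

$$
\mathbb E[\widehat S-S\mid X]=\Phi(\widehat\nu)-\Phi(\nu)-\widehat k(\widehat\pi-\pi).
$$

Let $\chi=\mathbf 1[(\widehat\pi-\tfrac12)(\pi-\tfrac12)<0]$ and $\widehat z=(2\widehat\pi-1)_+$. We have

$$
|\widehat z-z-2J(\widehat\pi-\pi)|\le2|\widehat\pi-\pi|\chi .
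$$

Expand $\Phi$ to first order in $(p,z,r,u)$. By (12) and $k=\partial_p\Phi+2J\partial_z\Phi$,

$$
\big|\mathbb E[\widehat S-S\mid X]\big|\le|\widehat k-k||\widehat\pi-\pi|+C\Big\{|\widehat\nu-\nu|^2+|\widehat\pi-\pi|\chi+|\widehat r-r|\mathbf 1[r\in\{0,1\}]\Big\}.
$$

By Assumption 5.2, the expectation of the right side is $o_p(n^{-1/2})$.

By (10) and the same assumption, $\|\widehat S-S\|_2=o_p(1)$. Conditional Chebyshev's inequality then shows that the centered fold average of $\widehat S_i-S_i$ is $o_p(n^{-1/2})$. Summing over folds gives the expansion, and the central limit theorem gives the limit law.

Finally, $n^{-1}\sum_i(\widehat S_i-S_i)^2=o_p(1)$ by Markov's inequality, so the sample variance is consistent. ∎
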